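\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\xbar}{\overline{x}}
\newcommand{\ebar}{\overline{\epsilon}}

\title{Proximal Splitting in CAT($\kappa$) Spaces without Common Minimizers:\\ a Sharp Threshold and Rates of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

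\begin{document}
\maketitle

\begin{abstract}
Lauster and Luke proved that proximal splitting in CAT($\kappa$) spaces converges locally with rate $1-c/\mu^2$ if the functions have a common minimizer and linear metric subregularity holds with constant $\mu$. We improve the rate to $1-c/\mu$, which is the optimal order, and allow inconsistent problems. For two functions with gap $\delta$ and relaxation parameter $\beta$, the decisive quantity is $\mu\tan(\sqrt\kappa\delta)\tan(\beta\sqrt\kappa\delta)$. Convergence is locally linear whenever it is below $1/5$. If the fixed point is isolated, or more generally if the nearby fixed points have equal energy, it need only be below $1$, and this bound is sharp. For three or more functions we obtain a threshold of the same order on Riemannian manifolds; in general CAT($\kappa$) spaces there is none.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 47H09, 47J26, 90C25. Secondary 49J53, 53C23.}

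\section{Fundamentals of CAT($\kappa$) Spaces}

Throughout, $\kappa>0$ and $(G,d)$ is a complete CAT($\kappa$) space with $\diam G<\pi/(2\sqrt\kappa)$. This includes the closed balls of radius less than $\pi/(4\sqrt\kappa)$ in any complete CAT($\kappa$) space, which are the setting of \cite{LL}. Geodesics are unique and depend continuously on their endpoints, and closed balls $\Ball_r(x)$ are convex \cite[II.1.4]{BH}. The point of the segment from $x$ to $y$ at distance $t\,d(x,y)$ from $x$ is written $(1-t)x\oplus ty$. We rescale to $\kappa=1$ everywhere except in statements that display $\kappa$. Put
\[
a(t)=t\cot t,\qquad b(t)=t/\sin t,\qquad a(0)=b(0)=1,
\]
and, as in \cite{BN},
\[
[x,u;y,w]=\tfrac12\bigl(d(x,w)^2+d(u,y)^2-d(x,y)^2-d(u,w)^2\bigr).
\]
In a Euclidean space this bracket equals $\langle x-u,y-w\rangle$. The first three estimates below are of a familiar kind; see \cite{Ohta} for (i) and \cite{Schoetz} for sharp inequalities related to (iii).

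\begin{lemma}[comparison estimates]\label{l:comp}
Let $r\in(0,\pi/2)$ and $t\in[0,1]$.
\begin{enumerate}[(i)]
\item If $u,v\in\Ball_r(x)$, then
\[
d(x,(1-t)u\oplus tv)^2\le(1-t)d(x,u)^2+t\,d(x,v)^2-a(r)t(1-t)d(u,v)^2.
\]
\item If $u,v\in\Ball_r(x)$, then $d((1-t)x\oplus tu,(1-t)x\oplus tv)\le t\,b(r)d(u,v)$.
\item If $d(x,y)+d(x,u)+d(y,w)\le r$, then $[x,u;y,w]\le b(r)d(x,u)d(y,w)$.
\item Fix $\beta\in(0,1]$, $\delta\in[0,\pi/2)$ and $\eta>0$. If $|d(x,y)-\delta|$ and $d(x,u)$ are small enough, then $z=(1-\beta)x\oplus\beta y$ satisfies
\[
0\le d(u,z)^2-\beta d(u,y)^2+\beta(1-\beta)d(x,y)^2\le\bigl(a(\beta\delta)-\beta a(\delta)+\eta\bigr)d(x,u)^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider two points at distance $s$ on the unit $2$-sphere. The Hessian of $\frac12d^2$ in one variable has eigenvalues $1$ and $a(s)$. The differential of the radial contraction in (ii) has singular values $t$ and $\sin(ts)/\sin s\le t\,b(s)$. The mixed second derivative of $\frac12d^2$ has singular values $1$ and $b(s)$. Integration gives (i)--(iii) on the sphere; for (iii), integrate over the product of the segments from $x$ to $u$ and from $y$ to $w$. Comparison triangles transfer (i) and (ii) to $G$. For (iii), the quadrilateral $xywu$ has a spherical counterpart with the same sides and with diagonals at least as long \cite[II.1.11]{BH}.

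In (iv) let $s=d(x,y)$. The lower bound follows from $d(u,y)\le\beta\,(d(u,z)/\beta)+(1-\beta)s$ and convexity of the square. By comparison for the triangle $xyu$, it suffices to prove the upper bound on the sphere. There the middle expression is smooth in $(x,y,u)$ and, as a function of $u$, vanishes to first order at $x$. Half its Hessian at $x$ has eigenvalues $1-\beta$ and $a(\beta s)-\beta a(s)$. The second is at least the first because $a$ is concave. Taylor's formula finishes the proof.
\end{proof}

All functions $f,g,f_j\colon G\to\Rbb\cup\{+\infty\}$ are proper, convex and lower semicontinuous (lsc), hence bounded below. By Lemma \ref{l:comp}(i) and completeness,
\[
\prox_f(x)=\argmin_{y\in G}\bigl\{f(y)+\tfrac12d(x,y)^2\bigr\}
\]
exists and is unique. The minimal value $e_f(x)$ is a Lipschitz function of $x$. Proximal parameters are absorbed into the functions. We study the iteration $x^{k+1}=Tx^k$ for
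\begin{align}
T&=\prox_f\circ\bigl(\beta\prox_g\oplus(1-\beta)\Id\bigr),\qquad\beta\in(0,1],\label{e:T2}\\
T&=\prox_{f_N}\circ\dots\circ\prox_{f_1}.\label{e:TN}
\end{align}
Since $f$ may be zero or an indicator function, these cover the four families in \cite[Theorem 4]{LL}. Write $S=\Fix T$ and $d_S(x)=d(x,S)$. Linear metric subregularity at $\xbar\in S$, with a constant that we always take to be $\mu\ge1$, is the error bound
\begin{equation}\label{e:EB}
d_S(x)\le\mu\,d(x,Tx)\qquad\text{for all $x$ near $\xbar$}.
\end{equation}
Lauster and Luke \cite[Theorem 25]{LL} derive from it local linear convergence with asymptotic rate $\sqrt{1-c/\mu^2}$, provided the functions have a common minimizer. They pose the inconsistent case as their first open problem. Our result is as follows.

\begin{thm}[proximal splitting without common minimizers]\label{t:proto}
Let \eqref{e:EB} hold at $\xbar\in\Fix T$.
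\begin{enumerate}[(i)]
\item For \eqref{e:T2}, put $\delta=d(\xbar,\prox_g\xbar)$ and $\ebar=\tan(\sqrt\kappa\delta)\tan(\beta\sqrt\kappa\delta)$. The iteration converges locally linearly if $\ebar\mu<1/5$. If $f+\beta e_g$ is constant on the fixed points near $\xbar$, then $\ebar\mu<1$ suffices, every rate above $\sqrt{(1+\ebar)/(1+1/\mu)}$ is achieved, and the bound $1$ cannot be increased.
\item For \eqref{e:TN}, the iteration converges locally with rate $\sqrt{1-1/(2N(N+1)\mu)}$ if the $f_j$ have a common minimizer. On Riemannian manifolds with sectional curvature in $[-\kappa,\kappa]$ it is enough that the length $L$ of the cycle through $\xbar$ satisfies $\kappa L^2\mu<1/(450N^3)$.
\end{enumerate}
\end{thm}

Theorem \ref{t:main} gives the full statement, and Section \ref{s:methods} proves sharpness.

Inconsistent problems with two functions in CAT(0) spaces are treated in \cite{Banert,ALN}, and alternating projections onto intersecting sets in CAT($\kappa$) spaces in \cite{CJL,LLN}. Luke and Mirhashemi \cite{LM} have recently given sufficient conditions for quantitative convergence without common minimizers in $p$-uniformly convex spaces with curvature bounded above. Dropping that assumption is therefore not in itself new. We know \cite{LM} only through its abstract and have not compared constants. The contributions claimed here are the sharp threshold and the linear dependence on $\mu$. Neither follows from \eqref{e:EB} and almost $\alpha$-firm nonexpansiveness, the property underlying \cite{LTT,BLL,LL}; see Remark \ref{r:firm}.

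\section{Majorization Steps and Almost Angle-Bounded Mappings}

In this section and the next, $T\colon G\to G$ is any continuous mapping and $\xbar\in S=\Fix T$. The set $S$ is closed. For $x$ near $\xbar$, only points of $S$ near $\xbar$ matter in the infimum defining $d_S(x)$; we use this without comment.

\subsection{Majorization Steps}

The first notion is a metric version of the surrogate models of \cite{Mairal}; compare also \cite{DIL}.

\begin{mydef}\label{d:maj}
Let $U$ be a closed ball centered at $\xbar$, and let $E\colon U\to\Rbb\cup\{+\infty\}$ be proper, lsc and bounded below. We call $T$ a \emph{majorization step for $E$ at $\xbar$ with violation $\epsilon>0$} if there are functions $Q_x$ on $U$, for $x\in U$, such that for all $u,v\in U$ and $t\in(0,1)$:
\begin{enumerate}
\item[(M1)] $E(u)\le Q_x(u)\le E(u)+(1+\epsilon)d(x,u)^2$;
\item[(M2)] $Q_x((1-t)u\oplus tv)\le(1-t)Q_x(u)+tQ_x(v)-t(1-t)d(u,v)^2$;
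\item[(M3)] $Tx$ minimizes $Q_x$ whenever $Tx\in U$.
\end{enumerate}
\end{mydef}

The slope of $E$ at $x\in\dom E$ is $|\nabla E|(x)=\limsup_{v\to x}(E(x)-E(v))_+/d(x,v)$. Part (i) below is a form of the five-point property of Csisz\'ar and Tusn\'ady; see \cite{LA}.

\begin{proposition}[basic inequalities]\label{p:basic}
In Definition \ref{d:maj}, let $V\subset U$ be a ball centered at $\xbar$ with $T(V)\subset U$. Let $x\in V$, $u\in U$ and $p\in S\cap V$. Then:
\begin{enumerate}[(i)]
\item $E(Tx)+d(Tx,u)^2\le E(u)+(1+\epsilon)d(x,u)^2$; in particular $Tx\in\dom E$;
\item $E(u)\ge E(p)-\epsilon\,d(u,p)^2$;
\item $|\nabla E|(x)\ge2d(x,Tx)$ if $x\in\dom E$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply (M2) on the segment from $Tx$ to $u$, use (M3), divide by $t$ and let $t\to0$. This gives $Q_x(Tx)+d(Tx,u)^2\le Q_x(u)$. Now (M1) yields (i), and (ii) is the case $x=p$. For (iii), put $s=d(x,Tx)$. Since $Q_x(Tx)\le Q_x(x)-s^2=E(x)-s^2$, conditions (M1) and (M2) give
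\[
E((1-t)x\oplus tTx)\le E(x)-t(2-t)s^2.
\]
The point on the left is at distance $ts$ from $x$. Let $t\to0$.
\end{proof}

\subsection{Almost Angle-Bounded Mappings}

Cycles of three or more projections have no variational characterization \cite{BCC}, so for \eqref{e:TN} we use a property that involves no energy.

\begin{mydef}\label{d:ab}
The mapping $T$ is \emph{almost angle-bounded at $\xbar$ with constant $\sigma\ge1$ and violation $\epsilon\ge0$} if it is $(1+\epsilon)$-Lipschitz near $\xbar$ and
\begin{equation}\label{e:AB}
d(Tx,z)^2-d(x,z)^2\le\sigma\Bigl(d(z,p)^2-d(Tz,p)^2+\epsilon\bigl(d(x,z)+d(z,p)\bigr)^2\Bigr)
\end{equation}
for all $x,z\in G$ and $p\in S$ near $\xbar$.
\end{mydef}

The name comes from monotone operator theory \cite{BB}. In a Hilbert space, with $A=\Id-T$ and $\epsilon=0$, inequality \eqref{e:AB} implies $\langle Ax-Ap,z-x\rangle\le\sigma\langle Az-Ap,z-p\rangle$.

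\begin{remark}\label{r:firm}
The case $x=z$ of \eqref{e:AB} reads
\begin{equation}\label{e:firm}
d(Tz,p)^2\le(1+\epsilon)d(z,p)^2-\sigma^{-1}d(z,Tz)^2,
\end{equation}
which is pointwise almost $\alpha$-firm nonexpansiveness. Together with \eqref{e:EB} it gives the squared rate $1+\epsilon-1/(\sigma\mu^2)$, and so convergence if $\epsilon\sigma\mu^2<1$ \cite[Corollary 19]{LL}. These two hypotheses allow nothing better. On a disc in $\mathbb C$, multiplication by $e^{i\theta}$ satisfies \eqref{e:firm} with $\sigma=1$ and $\epsilon=1/\mu^2$, where $\mu=1/|1-e^{i\theta}|$, and its nonzero orbits do not converge. Multiplication by $(1+e^{i\theta})/2$ satisfies \eqref{e:firm} with $\sigma=1$ and $\epsilon=0$, and has squared rate exactly $1-1/\mu^2$, where $\mu=2/|1-e^{i\theta}|$.
\end{remark}

\section{Quantitative Convergence}

We say that the iteration \emph{converges locally linearly at $\xbar$ with rate $\gamma\in(0,1)$} if there is a $C$ such that, for each $x^0$ near $\xbar$, some $x^*\in S$ satisfies $d(x^k,x^*)\le C\gamma^kd_S(x^0)$ for all $k\ge0$. If in addition
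\begin{equation}\label{e:mono}
d_S(Tx)\le\gamma\,d_S(x)\qquad\text{for all $x$ near $\xbar$},
\end{equation}
we call the convergence \emph{monotone}. The following facts are standard; compare \cite{LTeT}.

\begin{lemma}\label{l:trap}
Inequality \eqref{e:mono} implies \eqref{e:EB} with $\mu=1/(1-\gamma)$. If moreover $d(x,Tx)\le C\,d_S(x)$ near $\xbar$, then the iteration converges locally linearly with rate $\gamma$.
\end{lemma}

\begin{proof}
First, $(1-\gamma)d_S(x)\le d_S(x)-d_S(Tx)\le d(x,Tx)$. Second, as long as the iterates lie in a ball where both hypotheses hold, $d(x^k,x^{k+1})\le C\gamma^kd_S(x^0)$. For $x^0$ near $\xbar$ they therefore never leave this ball. Summing the estimate proves the claim.
\end{proof}

\begin{thm}[convergence of majorization steps]\label{t:maj}
Let $T$ be a majorization step for $E$ at $\xbar$ with violation $\epsilon$, and let \eqref{e:EB} hold for $x\in\dom E$ near $\xbar$.
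\begin{enumerate}[(a)]
\item If $\epsilon\mu<1/5$, convergence is locally linear and monotone, with $\gamma^2=\dfrac{1+\epsilon}{1+1/\mu-4\epsilon}$.
\item If $E$ is constant on $S$ near $\xbar$ and $\epsilon\mu<1$, convergence is locally linear and monotone with every rate $\gamma<1$ such that $\gamma^2>\dfrac{1+\epsilon}{1+1/\mu}$.
\item If $E$ is constant on $S$ near $\xbar$, then, whatever the value of $\epsilon\mu$, convergence is locally linear if and only if $\xbar$ is a local minimizer of $E$.
\end{enumerate}
\end{thm}

Two lemmas precede the proof, both under the standing hypotheses of the theorem. By Proposition \ref{p:basic}(iii),
\begin{equation}\label{e:slope}
|\nabla E|(u)\ge\tfrac2\mu\,d_S(u)\qquad\text{for $u\in\dom E$ near $\xbar$}.
\end{equation}
We use Ekeland's principle \cite{Ekeland} in this form: if $F$ is lsc and bounded below on a complete space $W$, $F(x)<\infty$ and $c>0$, then there is $u\in W$ with
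\[
F(u)+c\,d(u,x)\le F(x),\qquad F(v)\ge F(u)-c\,d(u,v)\quad\forall v\in W.
\]
This is an established route from slope bounds to quadratic growth when $S$ is a set of minimizers; see \cite{DIL,LDZ}. Here $S$ is not known to consist of minimizers.

\begin{lemma}[descent]\label{l:descent}
For $x\in\dom E$ near $\xbar$ and $s=d_S(x)$, we have $\inf_{\Ball_s(x)}E\le E(x)-s^2/\mu$.
\end{lemma}

\begin{proof}
Assume $s>0$, and fix $0<r<s$ and $0<m<1/\mu$. Apply Ekeland's principle on $\Ball_r(x)$ to $F=E-m(s-d(\cdot,x))^2$ with $c=(1/\mu-m)(s-r)$. If the resulting point had $d(u,x)<r$, then
\[
|\nabla E|(u)\le2m(s-d(u,x))+c<\tfrac2\mu(s-d(u,x))\le\tfrac2\mu d_S(u),
\]
contrary to \eqref{e:slope}. Hence $d(u,x)=r$ and $E(u)\le E(x)-ms^2+m(s-r)^2$. Let $r\to s$ and $m\to1/\mu$.
\end{proof}

\begin{lemma}[subregularity forces minimality]\label{l:growth}
Suppose $E=0$ on $S$ near $\xbar$ and $\epsilon\mu<1$. Then for each $m_0\in(0,1/\mu)$ we have $E\ge m_0d_S^2$ near $\xbar$.
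\end{lemma}

\begin{proof}
By Proposition \ref{p:basic}(ii) there is a ball $W=\Ball_R(\xbar)$ on which both \eqref{e:slope} and $E\ge-\epsilon d_S^2$ hold.

We first show that $E\ge0$ near $\xbar$. The function $F=-\sqrt{(-E)_+}$ is lsc, and $F\ge-\sqrt\epsilon\,d_S\ge-\sqrt\epsilon R$ on $W$. Since $\epsilon\mu<1$, we can choose $c$ with $\sqrt\epsilon<c<1/(\mu\sqrt\epsilon)$. Suppose that $E(x)<0$ and $d(x,\xbar)<(1-\sqrt\epsilon/c)R$. Ekeland's principle gives a point $u$ with $F(u)<0$ and $d(u,x)\le\sqrt\epsilon R/c$. Thus $u$ is interior to $W$ and $d_S(u)>0$. We have $E(u)=-F(u)^2$ and, for $v\in W$,
\[
E(v)\ge-F(v)^2\ge-\bigl(|F(u)|+c\,d(u,v)\bigr)^2.
\]
Therefore $|\nabla E|(u)\le2c|F(u)|\le2c\sqrt\epsilon\,d_S(u)<\frac2\mu d_S(u)$, contrary to \eqref{e:slope}.

Now shrink $R$ so that $E\ge0$ on $W$. Fix $m\in(m_0,1/\mu)$ and a new $c>0$ so small that $\theta=c/(2/\mu-2m)$ satisfies $m(1-\theta^2)\ge m_0$. Let $(1+m/c)d(x,\xbar)<R$ and $s=d_S(x)$. We may assume $E(x)<ms^2$, so that $s>0$. Apply Ekeland's principle on $W$, with constant $cs$, to
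\[
F=E-m\min\{d_S,s\}^2\ge-ms^2.
\]
Since $F(x)<0$, the resulting point has $d(u,x)\le ms/c$ and is interior to $W$. Hence $\frac2\mu d_S(u)\le|\nabla E|(u)\le2m\,d_S(u)+cs$, that is, $d_S(u)\le\theta s$. Finally,
\[
E(x)-ms^2=F(x)\ge F(u)\ge-m\,d_S(u)^2\ge-m\theta^2s^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:maj}]
Let $x\in G$ and $p\in S$ be near $\xbar$, and put $s=d_S(Tx)$ and $D=d(Tx,p)\ge s$. Proposition \ref{p:basic}(i) gives
\begin{equation}\label{e:step}
E(Tx)-E(p)+D^2\le(1+\epsilon)d(x,p)^2.
\end{equation}
By Proposition \ref{p:basic}(ii) the left side is at least $(1-\epsilon)D^2$. In (a) and (b) we have $\epsilon<1$, so $d(x,Tx)\le C\,d_S(x)$ for a constant $C$. By Lemma \ref{l:trap}, only \eqref{e:mono} remains to be shown in these two cases.

(a) Lemma \ref{l:descent} at $Tx$ and Proposition \ref{p:basic}(ii) give
\[
E(Tx)-s^2/\mu\ge\inf_{\Ball_s(Tx)}E\ge E(p)-\epsilon(D+s)^2\ge E(p)-2\epsilon D^2-2\epsilon s^2.
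\]
As $\epsilon<1/2$, the left side of \eqref{e:step} is at least $(1/\mu-2\epsilon)s^2+(1-2\epsilon)D^2\ge(1+1/\mu-4\epsilon)s^2$. Take the infimum over $p$.

(b) Normalize $E(\xbar)=0$. By Lemma \ref{l:growth}, the left side of \eqref{e:step} is at least $(1+m_0)s^2$. Choose $m_0$ close to $1/\mu$ and take the infimum over $p$.

(c) This follows the classical argument of \cite{LuoTseng}. Normalize $E(\xbar)=0$. Proposition \ref{p:basic}(i) with $u=x$ gives $d(x,Tx)^2\le E(x)-E(Tx)$. If convergence is locally linear, orbits starting near $\xbar$ stay near $\xbar$. Then $E(x^0)\ge\liminf E(x^k)\ge E(x^*)=0$.

Conversely, let $E\ge0$ near $\xbar$. Then \eqref{e:step} gives $d(x,Tx)\le C\,d_S(x)$ and $E(Tx)\le(1+\epsilon)d_S(x)^2$. With $K=(1+\epsilon)\mu^2$, it follows from \eqref{e:EB} that $E(Tx)\le K(E(x)-E(Tx))$ for $x\in\dom E$. As long as the orbit stays near $\xbar$, therefore,
\[
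d(x^k,x^{k+1})^2\le E(x^k)\le(1+\epsilon)\Bigl(\frac K{1+K}\Bigr)^{k-1}d_S(x^0)^2\qquad(k\ge1).
\]
Summation shows that an orbit starting close enough to $\xbar$ stays near it and converges linearly. Its limit is fixed by continuity.
\end{proof}

For almost angle-bounded mappings we apply the error bound at an auxiliary point instead of the current iterate. This point lies on Browder's approximating curve \cite{Browder}.

\begin{thm}[convergence of almost angle-bounded mappings]\label{t:ab}
Let $T$ be almost angle-bounded at $\xbar$ with constant $\sigma$ and violation $\epsilon$. Suppose that \eqref{e:EB} holds and $9\epsilon\sigma\mu\le1$. Then convergence is locally linear and monotone, with $\gamma^2=1-1/(4\sigma\mu)$.
\end{thm}

\begin{proof}
Put $t=\mu/(1+\mu)$. Since $\epsilon\mu<1$, there is $r\in(0,\pi/2)$ with $\theta=t\,b(r)(1+\epsilon)<1$. Choose $R\le r/3$ such that the hypotheses hold on $\Ball_R(\xbar)$, and let $d(z,\xbar)\le(1-\theta)R/2$. By Lemma \ref{l:comp}(ii), the mapping $x\mapsto(1-t)z\oplus tTx$ is $\theta$-Lipschitz on $\Ball_R(\xbar)$. It moves $\xbar$ by at most $d(z,\xbar)$, so it maps this ball into itself and has a fixed point $x$ there. With $s=d(x,z)$ we have
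\[
d(x,Tx)=s/\mu,\qquad d(Tx,z)=(1+1/\mu)s,\qquad d_S(z)\le s+d_S(x)\le2s,
\]
the last by \eqref{e:EB} at $x$. In \eqref{e:AB} let $d(z,p)\to d_S(z)$. This gives
\[
2s^2/\mu\le\sigma\bigl(d_S(z)^2-d_S(Tz)^2\bigr)+9\epsilon\sigma s^2.
\]
The last term is at most $s^2/\mu$. Hence $d_S(z)^2-d_S(Tz)^2\ge s^2/(\sigma\mu)\ge d_S(z)^2/(4\sigma\mu)$. Since $d(z,Tz)\le(2+\epsilon)d_S(z)$, Lemma \ref{l:trap} applies.
\end{proof}

\section{Proximal Mappings}

It remains to verify Definition \ref{d:maj} for \eqref{e:T2} and Definition \ref{d:ab} for \eqref{e:TN}.

\begin{lemma}\label{l:prox}
Let $y=\prox_f(x)$ and $r\in(0,\pi/2)$. If $y,w\in\Ball_r(x)$, then
\begin{equation}\label{e:prox}
2f(y)+d(x,y)^2+a(r)d(y,w)^2\le2f(w)+d(x,w)^2.
\end{equation}
The mapping $\prox_f$ is continuous, and it is $(1/\cos r)$-Lipschitz near $x$ if $r>d(x,y)$.
\end{lemma}

\begin{proof}
Inequality \eqref{e:prox} follows from Lemma \ref{l:comp}(i) on the segment from $y$ to $w$ and the minimality of $y$. Let $w=\prox_f(u)$. Adding \eqref{e:prox} to its counterpart for $u$ gives $a(r)d(y,w)^2\le[x,u;y,w]$, provided $y,w\in\Ball_r(x)\cap\Ball_r(u)$. The bracket is at most $\pi\,d(x,u)$, so taking $r\ge\diam G$ proves continuity. Lemma \ref{l:comp}(iii) then applies to all pairs of points near $x$ and gives the Lipschitz constant $b(r)/a(r)=1/\cos r$.
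\end{proof}

\begin{proposition}[two functions]\label{p:two}
Let $T$ be given by \eqref{e:T2}, let $\xbar\in S$, and put $\delta=d(\xbar,\prox_g\xbar)$. For every $\epsilon>\tan\delta\tan\beta\delta$, the mapping $T$ is a majorization step at $\xbar$ with violation $\epsilon$ for a positive multiple of $\varphi=f+\beta e_g$.
\end{proposition}

\begin{proof}
Fix $r\in(\delta,\pi/2)$ and $\eta>0$. For $x,u\in G$ write $y=\prox_gx$, $w=\prox_gu$ and $z=(1-\beta)x\oplus\beta y$. By continuity there is a closed ball $U$ around $\xbar$ such that, for all $x,u\in U$, Lemma \ref{l:comp}(iv) applies and
\[
d(x,y)+d(x,u)+d(y,w)\le r,\qquad d(u,z)\le\beta r.
\]
Define
\[
q_x(u)=2f(u)+d(u,z)^2+2\beta g(y)+\beta(1-\beta)d(x,y)^2.
\]
This function is minimized by $Tx=\prox_fz$. By Lemma \ref{l:comp}(i), $Q_x=q_x/a(\beta r)$ satisfies (M2) and (M3). Moreover $q_x(u)=2\varphi(u)+I+\beta J$, where
\begin{align*}
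I&=d(u,z)^2-\beta d(u,y)^2+\beta(1-\beta)d(x,y)^2,\\
J&=2g(y)+d(u,y)^2-2g(w)-d(u,w)^2.
\end{align*}
Lemma \ref{l:comp}(iv) bounds $I$ from both sides, and $J\ge0$ by the definition of $w$. By \eqref{e:prox} for $g$ and Lemma \ref{l:comp}(iii),
\[
J\le2[x,u;y,w]-a(r)d(y,w)^2\le2b(r)d(x,u)d(y,w)-a(r)d(y,w)^2\le\frac{b(r)^2}{a(r)}\,d(x,u)^2.
\]
Thus (M1) holds for $E=2\varphi/a(\beta r)$, with $1+\epsilon$ replaced by
\[
\frac{a(\beta\delta)-\beta a(\delta)+\eta+\beta b(r)^2/a(r)}{a(\beta r)}.
\]
Since $b(\delta)^2/a(\delta)-a(\delta)=\delta\tan\delta$, this number tends to $1+\tan\delta\tan\beta\delta$ as $r\to\delta$ and $\eta\to0$.
\end{proof}

For \eqref{e:TN} and any point $x$, write $x_0=x$ and $x_j=\prox_{f_j}x_{j-1}$, so that $x_N=Tx$. The \emph{cycle} through $\xbar\in S$ is the closed polygon $\xbar_0\xbar_1\cdots\xbar_N$. Its sides have lengths $\delta_j=d(\xbar_{j-1},\xbar_j)$, and $L=\sum_j\delta_j$. Note that $\delta_j\le L/2$.

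If the $f_j$ have a common minimizer $q$, then $p_j=p$ for all $p\in S$ and all $j$, as observed in \cite{LL}. Indeed, $p_j$ is the point nearest to $p_{j-1}$ in the convex set $\{f_j\le f_j(p_j)\}$, which contains $q$. Angle comparison gives $\cos d(p_{j-1},q)\le\cos d(p_{j-1},p_j)\cos d(p_j,q)$. So a nontrivial step strictly decreases the distance to $q$, which is impossible in a cycle.

We call $G$ \emph{Riemannian} if it is a subset of a complete smooth Riemannian $n$-manifold with sectional curvature in $[-\kappa,\kappa]$, $d$ is the restriction of the Riemannian distance, and no point of $G$ is a cut point of another. Then $d^2$ is smooth near $G\times G$.

\begin{proposition}[$N$ functions]\label{p:many}
Let $T$ be given by \eqref{e:TN} and let $\xbar\in S$. Suppose that the $f_j$ have a common minimizer or that $G$ is Riemannian. If $L^2<\omega\le1/10$, then $T$ is almost angle-bounded at $\xbar$ with $\sigma=N(N+1)/2$ and $\epsilon=50N\omega$.
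\end{proposition}

\begin{proof}
Let $x,z\in G$ and $p\in S$ be near $\xbar$, and put $\Lambda=d(x,z)+d(z,p)$. We have
\[
\prod_j\frac1{\cos\delta_j}\le\exp\Bigl(\sum_j\delta_j^2\Bigr)\le\exp(L^2/2)<1+\omega.
\]
By Lemma \ref{l:prox}, each mapping $x\mapsto x_j$ is $(1+\omega)$-Lipschitz near $\xbar$. In particular, the mutual distances of $x_j,z_j,p_j$ are at most $(1+\omega)\Lambda$.

Apply \eqref{e:prox} for $f_j$ at $x_{j-1}$, $z_{j-1}$ and $p_{j-1}$, with test points $z_j$, $p_j$ and $x_j$ respectively. The values of $f_j$ cancel in the sum. Since $a(\delta_j)\ge1-\delta_j^2>1-\omega$, we obtain
\begin{multline}\label{e:cyc}
(1-\omega)\bigl(d(x_j,z_j)^2+d(z_j,p_j)^2+d(p_j,x_j)^2\bigr)\\
\le2[x_{j-1},p_{j-1};x_j,z_j]+2[z_{j-1},p_{j-1};z_j,p_j].
\end{multline}

\emph{Step 1: collapsing the cycle.} We represent $x_j,z_j,p_j$ by points $\xi_j,\zeta_j,o$ of a metric space $(Y,\rho)$, with $o$ independent of $j$, so that the following hold.
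\begin{enumerate}
\item[(A)] For two points with the same index, or with indices $0$ and $N$, their distance $d$ and the distance $\rho$ of their representatives satisfy $|d^2-\rho^2|\le\omega\rho^2$.
\item[(B)] Each of the two brackets in \eqref{e:cyc} differs by at most $2\omega\Lambda^2$ from the corresponding bracket in $Y$.
\item[(C)] $[\xi_{j-1},\xi_j;\zeta_0,\zeta_j]\le(1+\omega)\rho(\xi_{j-1},\xi_j)\rho(\zeta_0,\zeta_j)$.
\end{enumerate}
Because $(1+\omega)^2/(1-\omega)\le2$, property (A) implies that the mutual distances of $\xi_j,\zeta_j,o$ are at most $\sqrt2\Lambda$. Any two representatives are then within $2\sqrt2\Lambda$ of each other.

If there is a common minimizer, take $Y=G$, $\xi_j=x_j$, $\zeta_j=z_j$ and $o=p$. Then (A) and (B) are trivial, and (C) follows from Lemma \ref{l:comp}(iii).

In the Riemannian case, transport an orthonormal frame in parallel along the cycle from $\xbar_0$ to $\xbar_{N-1}$. Let $\chi_j$ be the resulting normal coordinates at $\xbar_j$ for $j<N$, and set $\chi_N=\chi_0$. Take $Y=\Rbb^n$ and
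\[
\xi_j=\chi_j(x_j)-\chi_j(p_j),\qquad\zeta_j=\chi_j(z_j)-\chi_j(p_j),\qquad o=0.
\]
Property (A) holds on small neighborhoods, since $p_N=p_0$, and (C) is the Cauchy--Schwarz inequality.

For (B), consider the mixed second derivative of $-\frac12d^2$ at $(\xbar_{j-1},\xbar_j)$. It is given by the inverse of the differential of the exponential map. Jacobi field comparison \cite[\S6.3--6.4]{BK} shows that this differential differs from parallel transport by at most $\sinh(\delta_j)/\delta_j-1$, and that its inverse has norm at most $b(\delta_j)$. In parallel frames the mixed derivative is therefore within $\delta_j^2\le L^2/4$ of the identity matrix.

For $j=N$ the frames differ from parallel ones by the holonomy $H$ of the cycle. The geodesic cone from $\xbar$ over the cycle has area at most $L^2/2$: its rays have length at most $L/2$, and Jacobi fields vanishing at $\xbar$ have nondecreasing length along them. The curvature tensor has norm at most $4/3$, and $\|H-\Id\|$ is at most this norm times the area \cite[\S6.1--6.2]{BK}. Hence, for every $j$, the mixed derivative in the coordinates $\chi_{j-1},\chi_j$ is within $L^2/4+2L^2/3<\omega$ of the identity. It remains within $\omega$ on a product of small coordinate balls. Integrating over products of straight segments, each of length at most $\sqrt2\Lambda$, gives (B).

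\emph{Step 2: summation.} Put $s_j=\rho(\zeta_{j-1},\zeta_j)$, $\Delta_j=\rho(\zeta_{j-1},o)^2-\rho(\zeta_j,o)^2$ and $\Delta=\sum_j\Delta_j$. Transfer \eqref{e:cyc} to $Y$ and drop the factor $1-\omega$. By (A) and (B) this costs at most $12\omega\Lambda^2$ on the left and $8\omega\Lambda^2$ on the right. Expanding the brackets gives
\begin{equation}\label{e:one}
\rho(\xi_j,\zeta_j)^2+\rho(\xi_{j-1},\xi_j)^2-\rho(\xi_{j-1},\zeta_j)^2\le\Delta_j-s_j^2+20\omega\Lambda^2.
\end{equation}
If $x$ is replaced by $z$, the left side vanishes and $\Lambda$ does not increase. Consequently
\begin{equation}\label{e:sumsq}
\sum_js_j^2\le\Delta+20N\omega\Lambda^2.
\end{equation}
Next, (C) implies
\begin{multline*}
\rho(\xi_{j-1},\zeta_j)^2+\rho(\xi_j,\zeta_0)^2-\rho(\xi_{j-1},\zeta_0)^2-\rho(\xi_j,\zeta_j)^2\\
\le\rho(\xi_{j-1},\xi_j)^2+\rho(\zeta_0,\zeta_j)^2+16\omega\Lambda^2.
\end{multline*}
Adding \eqref{e:one} yields
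\[
\rho(\xi_j,\zeta_0)^2-\rho(\xi_{j-1},\zeta_0)^2\le\Delta_j-s_j^2+\rho(\zeta_0,\zeta_j)^2+36\omega\Lambda^2.
\]
Sum over $j$, and use $\rho(\zeta_0,\zeta_j)^2\le j\sum_is_i^2$ and then \eqref{e:sumsq}:
\[
\rho(\xi_N,\zeta_0)^2-\rho(\xi_0,\zeta_0)^2\le\Delta+(\sigma-1)\sum_js_j^2+36N\omega\Lambda^2\le\sigma\bigl(\Delta+36N\omega\Lambda^2\bigr).
\]
By (A), the left side is at least $d(Tx,z)^2-d(x,z)^2-10\omega\Lambda^2$, and $\Delta\le d(z,p)^2-d(Tz,p)^2+4\omega\Lambda^2$. This proves \eqref{e:AB} with $\epsilon=50N\omega$.
\end{proof}

\begin{thm}[proximal splitting without common minimizers]\label{t:main}
Let $G$ be a complete CAT($\kappa$) space with $\diam G<\pi/(2\sqrt\kappa)$, let $\xbar\in\Fix T$, and let $\mu\ge1$.
\begin{enumerate}[(i)]
\item Let $T$ be given by \eqref{e:T2}, and let \eqref{e:EB} hold for $x\in\dom f$ near $\xbar$. Put
\[
\varphi=f+\beta e_g,\qquad\delta=d(\xbar,\prox_g\xbar),\qquad\ebar=\tan(\sqrt\kappa\delta)\tan(\beta\sqrt\kappa\delta).
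\]
\begin{enumerate}[(a)]
\item If $\ebar\mu<1/5$, convergence at $\xbar$ is locally linear and monotone with every rate $\gamma<1$ such that $\gamma^2>(1+\ebar)/(1+1/\mu-4\ebar)$.
\item If $\varphi$ is constant on $\Fix T$ near $\xbar$ and $\ebar\mu<1$, the same holds with every rate $\gamma<1$ such that $\gamma^2>(1+\ebar)/(1+1/\mu)$.
\item If $\varphi$ is constant on $\Fix T$ near $\xbar$ and $\mu$ is arbitrary, convergence at $\xbar$ is locally linear if and only if $\xbar$ is a local minimizer of $\varphi$.
\end{enumerate}
\item Let $T$ be given by \eqref{e:TN}, and let \eqref{e:EB} hold. Suppose that the $f_j$ have a common minimizer, or that $G$ is Riemannian and $450N^3\kappa L^2\mu<1$. Then convergence at $\xbar$ is locally linear and monotone, with
\[
\gamma^2=1-\frac1{2N(N+1)\mu}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Rescale to $\kappa=1$, absorbing the factor into the functions. This changes neither $T$ nor $\mu$. For (i), apply Proposition \ref{p:two} with $\epsilon>\ebar$ close enough to $\ebar$, and then Theorem \ref{t:maj}. For (ii), take $\omega=1/(450N^3\mu)>L^2$ in Proposition \ref{p:many}. Then $9\epsilon\sigma\mu=\sigma/N^2\le1$, and Theorem \ref{t:ab} applies.
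\end{proof}

\begin{remark}[the energy condition]
By Proposition \ref{p:basic}(ii), $|\varphi(p)-\varphi(q)|\le C\,d(p,q)^2$ for fixed points $p,q$ near $\xbar$. So $\varphi$ is constant along rectifiable curves of such points. The condition in (b) and (c) therefore holds if $\xbar$ is isolated in $\Fix T$, or if $\Fix T$ is locally convex or a submanifold. If $f$ and $g$ have a common minimizer, the condition holds and $\ebar=0$, so every rate above $\sqrt{\mu/(1+\mu)}$ is achieved.
\end{remark}

\begin{remark}[optimal order]
Let $\mu_*$ be the infimum of the admissible constants in \eqref{e:EB}. By Lemma \ref{l:trap}, every monotone rate satisfies $1-\gamma\le1/\mu_*$. In the other direction, (i)(b) provides a rate with $1-\gamma\ge(1-\ebar\mu)/(2+2\mu)$, and (ii) one with $1-\gamma\ge1/(4N(N+1)\mu)$. For fixed $N$ and away from the threshold, $\mu_*$ thus determines the best value of $1-\gamma$ up to a constant factor, for each individual problem.
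\end{remark}

\section{Projection Methods}\label{s:methods}

Let $f$ and $g$ be the indicator functions of closed convex sets $C$ and $B$. Then \eqref{e:T2} becomes
\[
T=P_C\circ(\beta P_B\oplus(1-\beta)\Id),
\]
and $\delta=d(\xbar,B)$. For alternating projections ($\beta=1$) the condition in Theorem \ref{t:main}(i)(b) is $\mu<\cot^2(\sqrt\kappa\delta)$. These methods already show the limits of the theorem.

\begin{example}[the bound $\ebar\mu<1$ is sharp]\label{x:sphere}
Fix $\beta\in(0,1]$ and $\delta\in(0,\pi/2)$ with $\ebar=\tan\delta\tan\beta\delta\le1$, and fix any $\mu>1/\ebar$. Let $h,h'$ be an orthonormal basis of $\Rbb^2$. In the unit sphere of $\Rbb^2\times\ell_2$, let $G$ be a closed ball of radius less than $\pi/4$ whose interior contains $h$ and $h\cos\delta+h'\sin\delta$. Put $\nu=h\sin\delta-h'\cos\delta$. For a nonnegative sequence $c\in\ell_2$ of small norm, define
\[
K=\{v\in\ell_2:0\le v_j\le c_j\ \forall j\},\qquad x(v)=\frac{h+v}{\|h+v\|},\qquad C=x(K),\qquad B=G\cap\nu^\perp.
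\]
The sets $C$ and $B$ are closed, convex and disjoint, and $C$ is compact.

We compute $T$ on $C$. The distance $r$ from $x(v)$ to $B$ satisfies $\sin r=\sin\delta/\|h+v\|$. The relaxed projection of $x(v)$ toward $B$ is a positive multiple of $h+v-\tau\nu\sin\delta$, where $\tau=1-\tan((1-\beta)r)/\tan r$. The component of this vector in $\Rbb h\times\ell_2$ is $mh+v$, with $m=1-\tau\sin^2\delta$. As $\|c\|\to0$, uniformly on $K$,
\[
m\to\frac{\cos\delta\cos\beta\delta}{\cos((1-\beta)\delta)}=\frac1{1+\ebar}.
\]
The nearest point of $C$ is obtained by projecting $mh+v$ onto the cone $\{t(h+v'):t\ge0,\ v'\in K\}$ and normalizing. Since $mh$ lies in the cone, the projection $t(h+v')$ has $|t-m|\le\|c\|$. Minimizing over $v'$ for this $t$ shows that
\[
Tx(v)=x(v'),\qquad v_j'=\min\{c_j,\,q(v)v_j\},
\]
where $q(v)=1/t\to1+\ebar$ uniformly as $\|c\|\to0$.

Choose $\epsilon'\in(1/\mu,\ebar)$, and take $\|c\|$ so small that $1+\epsilon'\le q\le3$. The fixed points of $T$ are then the points $x(v)$ with $v_j\in\{0,c_j\}$ for all $j$, and
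\[
v_j'-v_j\ge\epsilon'\min\{v_j,c_j-v_j\}.
\]
The bi-Lipschitz constants of $x(\cdot)$ on $K$ tend to $1$ as $\|c\|\to0$. Hence, for small $\|c\|$, inequality \eqref{e:EB} holds with constant $\mu$ on all of $C=\dom f$. We make two choices of $c$.

\smallskip
(1) Let $c=(c_1,0,0,\dots)$ with $c_1>0$. Then $h$ is an isolated fixed point with gap $\delta$, and every other orbit in $C$ ends at $x(c)$. So the bound $1$ in Theorem \ref{t:main}(i)(b) cannot be increased, even on the $2$-sphere.

The same choice shows that the order $\kappa L^2\mu$ in part (ii) is correct for each $N\ge2$. Take $\beta=1$, $\delta\le\pi/4$ and $\mu=2\cot^2\delta$, and let the remaining $N-2$ functions be zero. Since $T$ is $3$-Lipschitz near $h$,
\[
d_S(x)\le d(x,Tx)+\mu\,d(Tx,T^2x)\le(1+3\mu)d(x,Tx)
\]
on a full neighborhood of $h$. Here $L=2\delta$ can be arbitrarily small, and $L^2(1+3\mu)<27$.

\smallskip
(2) Let all $c_j$ be positive, so that $x(c)$ is the point of $C$ nearest to $B$. Given any positive sequence $r_k\to0$, choose $k_1<k_2<\cdots$ with $r_{k_j}\le c_j/j$. Start from $v_j^0=c_j$ for $j\le J$ and $v_j^0=3^{-k_j}c_j/2$ for $j>J$. Each coordinate reaches $c_j$ in finitely many steps, so $x^k\to x(c)$. However,
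\[
\|v^{k_j}-c\|\ge c_j/2\ge j\,r_{k_j}/2\qquad(j>J).
\]
For large $J$ the starting point is arbitrarily close to $x(c)$. Thus, for $\ebar\mu$ just above $1$, convergence can be arbitrarily slow even next to the global minimizer of $\varphi$. In particular, the energy condition in (i)(c) cannot be dropped. Taking $D=C$ also shows that \cite[Theorem 4]{LL} must be read with the common minimizer hypothesis of its precise version, \cite[Theorem 25]{LL}.
\end{example}

\begin{example}[no threshold for three sets in singular spaces]
Lytchak and Petrunin \cite[Section 2]{LP} construct three segments $C_1,C_2,C_3$ in a product of two tripods such that $T=P_{C_1}P_{C_2}P_{C_3}$ acts on $C_1$ as the reflection in its midpoint. The space is compact and CAT(0), hence CAT($\kappa$). The midpoint is the only fixed point, and no other orbit in $C_1$ converges. Yet $T$ is nonexpansive with range $C_1$, so
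\[
d_S(x)\le d(x,Tx)+\tfrac12d(Tx,T^2x)\le\tfrac32d(x,Tx)\qquad\forall x.
\]
Scaling makes $L$ arbitrarily small and preserves $\mu=3/2$. For inconsistent problems with $N\ge3$, the Riemannian hypothesis in Theorem \ref{t:main}(ii) therefore cannot simply be omitted.
\end{example}

\section{Open Problems}

Two constants remain undetermined. Without the energy condition, the best bound on $\ebar\mu$ in Theorem \ref{t:main}(i)(a) lies between $1/5$ and $1$, and we do not know whether it equals $1$. In a counterexample, the fixed points could not be locally connected by rectifiable curves. In part (ii) the dependence on $\mu$ and $L$ has the right order, but we have not optimized the dependence on $N$.

\end{document}
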